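# Limits of the XOR Measure for Augmented Naive Bayes in Nominal Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

An Augmented Naive Bayes with at most $k-2$ parents per node cannot represent a function containing a $k$-variable XOR. This paper asks how many parents a pattern on $n$ attributes can force when it contains no such XOR. The network may have any number of further attributes, held at fixed values, so the answer is the threshold degree of the pattern or one less. For binary attributes and $n\ge k\ge2$, we prove a converse to the XOR bound: degree below $(1-1/(4k^2))n$ always suffices, with a weight independent of $n$. The exponent 2 is optimal among representations of subexponential weight. With three or more values per attribute, a pattern with no 3-XOR can force $n-1$ parents. For $m$-valued attributes, the largest threshold degree of a pattern with no ordinary or diagonal 2-XOR in any subfunction is exactly $n-\lceil n/m\rceil$.

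## 1. Introduction

A classifier assigns a label, $+1$ or $-1$, to an example $x=(x_1,\dots,x_n)$. We consider nominal attributes with values in $[m]=\{0,\dots,m-1\}$, where $m,n\ge2$. In an Augmented Naive Bayes (ANB), the class points to every attribute, and the attributes form a directed acyclic graph. The label is $+1$ exactly when the log-odds

$$L(x)=\log\frac{p(+)}{p(-)}+\sum_i\log\frac{p(x_i\mid pa(x_i),+)}{p(x_i\mid pa(x_i),-)} \tag{1}$$

are nonnegative. Here $pa(x_i)$ lists the values of the attribute parents; the class is never counted as a parent. We assume that every example has positive probability under at least one class. Naive Bayes allows no parents, and Tree Augmented Naive Bayes (TAN) allows one (Friedman et al., 1997).

Zhang and Ling (2001) proposed to measure the difficulty of a function by the largest XOR that it contains. They showed that a 2-XOR or a "diagonal" 2-XOR defeats Naive Bayes, and that a 3-XOR defeats TAN. They conjectured that a $k$-XOR forces $k-1$ parents, which Ling and Zhang (2002) later proved. Jaeger (2003) and Varando et al. (2015) described such classifiers by polynomials, and Varando et al. (2018) extended the XOR bound to Markov networks. Zhang and Ling also asked for a bound in the other direction, one that guarantees representability.

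The XOR bound is a statement about patterns: an XOR forces many parents wherever it occurs, however many other attributes the network has. We therefore ask how many parents an XOR-free pattern can force in the same sense. Up to an additive 1, this number is the threshold degree of the pattern (Lemma 1).

Two facts about threshold degree set the scale. Parity and its negation are the only Boolean functions of threshold degree $n$ (Aspnes et al., 1994), while almost every Boolean function has threshold degree $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ (Anthony, 2026). The first fact shows that excluding an XOR saves one degree. We know of no earlier result giving a saving that grows with $n$.

We show that in binary domains the saving is linear in $n$, and that a representation of bounded *weight* achieves it. The weight is the root mean square of a score whose absolute value is at least 1 everywhere. For subexponential weight, we determine the saving to within a factor of 12: it is $\Theta(n/k^2)$. In larger domains a saving is guaranteed only when 2-XORs are excluded. Table 1 lists the results.

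*Table 1. The largest threshold degree of a function on $[m]^n$ avoiding a pattern ($n\ge k\ge2$). In the last row, $k$ is fixed, $n$ is large, and the weight is capped at $W_n$, where $3^{k/2+1}\le W_n\le2^{o(n)}$.*

| Excluded pattern | Setting | Largest degree |
|---|---|---|
| Ordinary and diagonal 2-XOR, in all subfunctions | $m\ge2$ | exactly $n-\lceil n/m\rceil$ |
| 2-XOR | $m\ge2$ | between $n-\lceil n/m\rceil$ and $n-n/(4m^3)$ |
| $k$-XOR, $k\ge3$ | $m\ge3$ | exactly $n$ |
| $k$-XOR | $m=2$ | between $n-\lfloor n/k\rfloor$ and $n-n/(4k^2)$ |
| $k$-XOR | $m=2$, capped weight | between $n-3n/k^2$ and $n-n/(4k^2)$ |

Section 2.1 relates parents to threshold degree. Section 2.2 treats the patterns that defeat Naive Bayes, Section 2.3 the pattern that defeats TAN, and Section 2.4 XORs of general order. Section 3 states what remains open.

## 2. Functions without Large XORs

### 2.1 Measuring a Pattern

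Let $f:[m]^n\to\{+1,-1\}$. Fixing some attributes, possibly none, gives a *slice* of the domain. The restriction of $f$ to a slice is a *subfunction*.

**Definition 1** *The function $f$ contains a $k$-XOR if we can choose two values for each of $k$ attributes, and fix the other attributes, so that the label changes along every edge of the resulting cube.*

**Definition 2** *An ANB hosts $f$ if $f$ is a subfunction of the function that it represents. We write $\mathrm{par}(f)$ for the least $p$ such that some host of $f$ has at most $p$ parents per node.*

The XOR bound says that $\mathrm{par}(f)\ge k-1$ if $f$ contains a $k$-XOR. A complete acyclic graph represents every distribution, so $\mathrm{par}(f)\le n-1$ always.

For real functions on $[m]^n$, let $\langle u,v\rangle=\mathbb E[uv]$ and $\|u\|^2=\langle u,u\rangle$, under the uniform distribution. Let $V_d$ be the span of the functions that depend on at most $d$ attributes, with $V_{-1}=\{0\}$. Members of $V_d$ have *degree* at most $d$.

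**Definition 3** *A score for $f$ is a real function $P$ with $fP\ge1$ everywhere. Its weight is $\|P\|$. The threshold degree $\deg(f)$ is the least degree of a score for $f$.*

The next lemma combines the polynomial description cited above with the virtual evidence device of Pearl (1988).

**Lemma 1** *We have $\deg(f)-1\le\mathrm{par}(f)\le\deg(f)$. Moreover, every score of degree $d$ equals the log-odds, on the relevant slice, of a host with at most $d$ parents per node.*

**Proof:** Take a host with at most $p$ parents per node. If its tables have zero entries, replace them in (1) by a sufficiently small positive number, without renormalizing. This changes no label. On the slice, $L$ lies in $V_{p+1}$. Adding a small positive constant removes ties, and scaling then gives a score.

Conversely, let $P=\sum_tP_t$, where each $P_t$ depends on at most $d$ attributes. Make the class and the original attributes uniform and independent. For each $t$, add a binary attribute $B_t$ whose parents are the attributes of $P_t$, and set

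$$p(B_t=1\mid x,+)=\frac1{1+e^{-P_t(x)}},\qquad p(B_t=1\mid x,-)=\frac1{1+e^{P_t(x)}}.$$

The ratio of these entries is $e^{P_t(x)}$. With every $B_t$ fixed at 1, the log-odds are $P$.
□

This construction may use exponentially many further attributes. If none are allowed, excluding 3-XORs saves nothing, even in binary domains. Consider the function that is positive when exactly one attribute equals 1. It has no 3-XOR, since no 3-dimensional subcube has four positive points. However, it has a 2-XOR on every pair of attributes, so every pair must occur together in a term of (1) (compare Varando et al., 2018). A childless attribute occurs only in its own term, and hence needs $n-1$ parents.

Our proofs use a standard duality (see Aspnes et al., 1994), which we need in a quantitative form. Say that $\psi$ *agrees with* $f$ if $f\psi\ge0$ everywhere.

**Lemma 2** *Let $\Pi$ be the orthogonal projection onto $V_d$.*

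*(a) We have $\deg(f)>d$ if and only if some nonzero $\psi$ agrees with $f$ and is orthogonal to $V_d$.*

*(b) If $\|\psi\|\le W\|\Pi\psi\|$ for every $\psi$ that agrees with $f$, then $f$ has a score in $V_d$ of weight at most $W$.*

**Proof:** A score has positive inner product with every nonzero $\psi$ that agrees with $f$. This gives the "if" part of (a).

Let $K=\{\psi:f\psi\ge0,\ \mathbb E[f\psi]=1\}$, a compact convex set, and let $v$ be the point of least norm in $\Pi K$. If $v\ne0$, put $P=v/\|v\|^2$. Minimality gives $\langle P,\psi\rangle\ge1$ for all $\psi\in K$. Taking $\psi$ supported on one point shows that $fP\ge1$ there. Thus $\deg(f)>d$ implies $v=0$, which proves (a).

In (b), each $\psi\in K$ satisfies $1=\mathbb E|\psi|\le\|\psi\|\le W\|\Pi\psi\|$. Hence $\|v\|\ge1/W$ and $\|P\|\le W$.
□

Let $E_i$ be the operator that averages over attribute $i$. Every function has the orthogonal decomposition $\psi=\sum_T\psi_T$, where $\psi_T=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i\,\psi$. The space $V_d$ consists of the components with $|T|\le d$. Therefore

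$$\psi\perp V_{d-1}\quad\Longrightarrow\quad\sum_i\|E_i\psi\|^2=\sum_T(n-|T|)\|\psi_T\|^2\le(n-d)\|\psi\|^2. \tag{2}$$

### 2.2 Excluding the Obstructions to Naive Bayes

A *diagonal 2-XOR* consists of two values $a,b$ of one attribute, and two assignments $u,v$ to the other attributes that differ in every position, such that

$$f(u,a)=f(v,b)=+1,\qquad f(u,b)=f(v,a)=-1. \tag{3}$$

Suppose that no subfunction of $f$ contains an ordinary or diagonal 2-XOR. Then (3) fails for all $u,v$, because we may fix the positions where they coincide. Equivalently, for each attribute the sets $\{u:f(u,a)=+1\}$ are nested as $a$ varies. After reordering the values of each attribute, $f$ is therefore *monotone*: raising a value never changes the label from $+1$ to $-1$. Conversely, (3) is impossible for a monotone function. We now determine how hard these functions can be.

**Theorem 1** *For all $m,n\ge2$, the largest threshold degree of a function on $[m]^n$ with no ordinary or diagonal 2-XOR in any subfunction is exactly $n-\lceil n/m\rceil$.*

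**Proof:** Put $t=\lceil n/m\rceil$. Reordering values does not affect the degree, so we consider monotone functions.

*Construction.* Divide the attributes into $t$ groups of size at most $m$. Call $x$ special if, in each group, the values form a permutation of $0,\dots,s-1$, where $s$ is the size of that group. Let $\psi(x)$ be the product of the signs of these permutations if $x$ is special, and 0 otherwise.

All special points have the same coordinate sum $\sigma$. Put $f(x)=+1$ if $\sum_ix_i>\sigma$ or $\psi(x)=1$, and $f(x)=-1$ otherwise. Then $f$ is monotone and $\psi$ agrees with it.

A function of at most $n-t-1$ attributes ignores two attributes in the same group. Exchanging their values preserves that function and negates $\psi$. So $\psi\perp V_{n-t-1}$, and Lemma 2 gives $\deg(f)\ge n-t$.

*Upper bound.* If $t=1$, write $f$ as the sign of $x_n-h(x_1,\dots,x_{n-1})$, with $h$ taking half-integer values. This has degree at most $n-1$.

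For $t\ge2$, put $r=t-1$, so that $n>mr$. If $\deg(f)>n-t$, then Lemma 2 gives a nonzero $\psi$ that agrees with $f$ and sums to zero on every slice with at least $r+1$ free attributes. We show by induction on $m\ge2$ that, for any $r\ge1$ and any monotone $f$, such a $\psi$ requires $n\le mr$. Suppose instead that $n>mr$.

A point with $\psi(x)>0$ has at most $r$ coordinates equal to 0. Otherwise, free $r+1$ of them. Monotonicity gives $f=+1$ on the resulting slice, so the sum of $\psi$ there is positive. In the same way, a point with $\psi(x)<0$ has at most $r$ coordinates equal to $m-1$.

Let $m=2$. Then $\psi(x)>0$ implies $\sum_ix_i\ge n-r\ge r+1$, and $\psi(x)<0$ implies $\sum_ix_i\le r$. Hence $\psi$ has positive inner product with $\sum_ix_i-r-\frac12$. But $\psi\perp V_{n-r-1}$ and $n-r-1\ge1$, a contradiction.

Let $m\ge3$, so that $n\ge2r+2$. Choose a point $x$ in the support of $\psi$ with as many zero coordinates as possible, and let $Z$ be the set of these coordinates. If $|Z|>r$, fix $r+1$ of them at 0. The resulting slice has at least $r+1$ free attributes. It contains $x$, and it contains no point where $\psi$ is positive. Its sum is thus negative, which is impossible. So $|Z|\le r$.

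Now fix all coordinates in $Z$ at 0. By the choice of $x$, the restriction of $\psi$ is nonzero and supported on $\{1,\dots,m-1\}^{n-|Z|}$. Passing to this smaller grid therefore leaves its slice sums unchanged. Induction gives $n-|Z|\le(m-1)r$, so $n\le mr$, a contradiction.
□

For $m=2$, the construction is the familiar trick of pairing each variable with its negation. In general, $\psi$ lists the coefficients of a product of Vandermonde determinants. Such products also underlie the algebraic proof of Turán's theorem by Li and Li (1981).

If only ordinary 2-XORs are excluded, the order of an attribute's values can depend on the other attributes. A linear saving survives nevertheless.

**Theorem 2** *If $f:[m]^n\to\{+1,-1\}$ contains no 2-XOR, then $\deg(f)\le n-n/(4m^3)$. If $m=2$, then also $\deg(f)\le(3n+1)/4$.*

**Proof:** Let $d=\deg(f)$, and take a nonzero $\psi\perp V_{d-1}$ that agrees with $f$. Fix all attributes except $i$ and $j$, and view $f$ and $\psi$ as $m\times m$ matrices. Let $R_a$ and $C_b$ be the row and column sums of $\psi$. Since there is no 2-XOR, the sets of positive positions in the rows of $f$ are nested.

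Choose a row $a_0$. Put $s(a)=1$, $0$ or $-1$ according as the positive set of row $a$ is larger than, equal to, or smaller than that of row $a_0$. The function $s(a)+f(a_0,b)$ agrees with $f$ everywhere and equals $f$ on row $a_0$. Hence

$$\sum_b|\psi(a_0,b)|\le\sum_{a,b}\psi(a,b)\big(s(a)+f(a_0,b)\big)\le\sum_a|R_a|+\sum_b|C_b|.$$

Square, apply the Cauchy–Schwarz inequality, and sum over $a_0$:

$$\sum_{a,b}\psi(a,b)^2\le2m^2\Big(\sum_aR_a^2+\sum_bC_b^2\Big).$$

Averaging over the fixed attributes gives $\|\psi\|^2\le2m^3(\|E_i\psi\|^2+\|E_j\psi\|^2)$. Average this over all pairs $i\ne j$ and use (2). We obtain $1\le4m^3(n-d)/n$, which is the first bound.

Now let $m=2$. Call an edge of the cube sensitive if its ends have different labels, and let $\nu(x)$ count the sensitive edges at $x$. If $xy$ is sensitive, no other direction is sensitive at both ends, since that would give a 2-XOR. So $\nu(x)+\nu(y)\le n+1$, and

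$$|\psi(x)\psi(y)|\le\frac{\sqrt{\nu(x)\nu(y)}}2\Big(\frac{\psi(x)^2}{\nu(x)}+\frac{\psi(y)^2}{\nu(y)}\Big)\le\frac{n+1}4\Big(\frac{\psi(x)^2}{\nu(x)}+\frac{\psi(y)^2}{\nu(y)}\Big).$$

On every other edge, $\psi(x)\psi(y)\ge0$. Summing over unordered edges gives

$$\sum_i\|E_i\psi\|^2=\frac n2\|\psi\|^2+2^{-n}\sum_{xy}\psi(x)\psi(y)\ge\frac{n-1}4\|\psi\|^2.$$

By (2), $n-d\ge(n-1)/4$.
□

### 2.3 Excluding the Obstruction to TAN

One might expect an analogue of Theorem 2 for 3-XORs. There is none once the attributes have three values. The example rests on the standard fact that any $n-1$ coordinates of a uniform ternary vector are independent of its sum modulo 3.

**Theorem 3** *Let $m\ge3$, and let $f(x)=+1$ exactly when $\sum_ix_i\equiv0\pmod3$. Then $f$ contains no 3-XOR, but $\deg(f)=n$ and $\mathrm{par}(f)=n-1$.*

**Proof:** Suppose there is a 3-XOR. Start at a positive corner, and let $a,b,c$ be the changes in value along its three edges. The corners at distance two are positive, so $a+b\equiv a+c\equiv b+c\equiv0\pmod3$. Then $2a\equiv0$, so $a\equiv0$. A neighboring corner is thus positive, a contradiction.

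On $\{0,1,2\}^n$, put $\psi=2$ where $f=+1$ and $\psi=-1$ where $f=-1$. Put $\psi=0$ elsewhere. This function agrees with $f$ and sums to zero on every slice with one free attribute, so $\psi\perp V_{n-1}$. Lemmas 1 and 2 complete the proof.
□

This pattern thus forces as many parents as the $n$-XOR, although the XOR bound does not even rule out TAN for it.

### 2.4 Excluding an XOR of General Order

The remaining case is $m=2$, which we assume throughout this section. Write $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$ and $\hat u(T)=\langle u,\chi_T\rangle$. Let $\chi$ be the parity of all $n$ attributes, and let $|x|=\sum_ix_i$. A function $f$ contains no $k$-XOR exactly when $\chi f$ takes both signs on every $k$-dimensional subcube.

**Theorem 4** *Let $n\ge k\ge2$. Every function on $\{0,1\}^n$ with no $k$-XOR has a score of degree less than $\big(1-\frac1{4k^2}\big)n$ and weight at most $3^{k/2+1}$.*

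The proof shows that a function which changes sign on every small subcube must have a fixed share of its Fourier mass at high degree. It uses the Fourier calculation for random restrictions of Linial et al. (1993).

**Proof:** Put $\varepsilon=1/(4k^2)$, and let $\Pi$ project onto the functions of degree less than $(1-\varepsilon)n$. Let $\psi$ agree with $f$, and put $q=\chi\psi$. Define

$$A=\sum_{|T|\le\varepsilon n}\hat q(T)^2,\qquad H=\sum_{|T|>\varepsilon n}\hat q(T)^2.$$

Multiplication by $\chi$ replaces each set $T$ by its complement. So $H=\|\Pi\psi\|^2$ and $A+H=\|\psi\|^2$.

For a set $S$ of $k$ attributes, write $q=\sum_{B\subseteq S}\chi_Bq_B$, where each $q_B$ depends only on attributes outside $S$. Since $q$ agrees with $\chi f$, it takes a nonnegative value and a nonpositive value on every subcube with free set $S$. Hence, at every assignment outside $S$,

$$|q_\emptyset|\le\sum_{B\ne\emptyset}|q_B|.$$

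Put $c_j=2^j\binom kj$. Then $c_j\le3^k$, and $\sum_{B\ne\emptyset}1/c_{|B|}=\sum_{j=1}^k2^{-j}<1$. The Cauchy–Schwarz inequality gives $q_\emptyset^2\le\sum_{B\ne\emptyset}c_{|B|}q_B^2$. Taking expectations and using Parseval's identity,

$$\sum_{T:\,T\cap S=\emptyset}\hat q(T)^2\le\sum_{T:\,T\cap S\ne\emptyset}c_{|T\cap S|}\,\hat q(T)^2. \tag{4}$$

Now choose $S$ uniformly at random. If $|T|\le\varepsilon n$ and $j\ge1$, then

$$\Pr(|T\cap S|\ge j)\le\binom kj\frac{\binom{|T|}j}{\binom nj}\le\binom kj\varepsilon^j.$$

For such $T$, the expected coefficient of $\hat q(T)^2$ on the left of (4) is at least $1-k\varepsilon\ge7/8$. Its expected coefficient on the right is at most

$$\sum_{j\ge1}2^j\binom kj^2\varepsilon^j\le\sum_{j\ge1}\frac{2^{-j}}{(j!)^2}\le\frac12+\frac14\sum_{j\ge2}2^{-j}=\frac58.$$

For every other $T$, the coefficient on the right is at most $3^k$. Averaging (4) therefore gives $\frac78A\le\frac58A+3^kH$, that is, $A\le4\cdot3^kH$. It follows that

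$$\|\psi\|^2\le(4\cdot3^k+1)H\le3^{k+2}\|\Pi\psi\|^2.$$

Lemma 2(b) gives the score.
□

We next show that the saving $n/k^2$ has the right order, even if far larger weights are allowed. Define

$$f_{n,k}(x)=(-1)^{|x|+\lfloor|x|/k\rfloor}.$$

**Theorem 5** *Let $n\ge k\ge2$. The function $f_{n,k}$ contains no $k$-XOR, and $\deg(f_{n,k})=n-\lfloor n/k\rfloor$. For every $\eta>0$, each of its scores of degree at most $\big(\cos^2\frac\pi{2k}-\eta\big)n$ has weight at least $e^{\eta^2n}/k$. In particular, degree at most $(1-3/k^2)n$ requires weight at least $e^{n/(4k^4)}/k$.*

**Proof:** On a $k$-dimensional subcube, $|x|$ takes $k+1$ consecutive values. So $(-1)^{\lfloor|x|/k\rfloor}$ takes both signs there, and there is no $k$-XOR.

The threshold degree of a symmetric Boolean function is the number of times its sign changes as $|x|$ runs from 0 to $n$ (Minsky & Papert, 1969; Aspnes et al., 1994). Here the sign changes between $j-1$ and $j$ unless $k$ divides $j$. This gives $n-\lfloor n/k\rfloor$.

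For the weight, put $\theta=\pi/k$ and

$$\Psi(x)=e^{\mathrm i\theta/2}(-e^{\mathrm i\theta})^{|x|},\qquad\psi(x)=\operatorname{Im}\Psi(x)=(-1)^{|x|}\sin\big(\theta(|x|+\tfrac12)\big).$$

Then $f_{n,k}\psi\ge\sin(\theta/2)\ge1/k$ everywhere. For a single bit $z$,

$$(-e^{\mathrm i\theta})^z=\frac{1-e^{\mathrm i\theta}}2+\frac{1+e^{\mathrm i\theta}}2(-1)^z.$$

With $\rho=\cos^2(\theta/2)$, this gives

$$\hat\psi(T)^2\le|\hat\Psi(T)|^2=\rho^{|T|}(1-\rho)^{n-|T|}.$$

Let $P$ be a score of degree at most $(\rho-\eta)n$. The Cauchy–Schwarz inequality and the binomial tail bound of Hoeffding (1963) give

$$\frac1k\le\langle P,\psi\rangle\le\|P\|\,\Pr\big(\mathrm{Bin}(n,\rho)\le(\rho-\eta)n\big)^{1/2}\le\|P\|e^{-\eta^2n}.$$

Finally, $\rho\ge1-\pi^2/(4k^2)>1-5/(2k^2)$, so the last assertion follows with $\eta=1/(2k^2)$.
□

By Lemma 1 and (1), the two theorems apply directly to networks.

**Corollary 1** *Let $n\ge k\ge2$. Consider hosts with positive tables whose log-odds have absolute value at least 1 on the hosting slice. Let $W$ be the root mean square of the log-odds on that slice.*

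*(a) Every function on $\{0,1\}^n$ with no $k$-XOR has such a host with fewer than $(1-1/(4k^2))n$ parents per node and $W\le3^{k/2+1}$.*

*(b) Every such host of $f_{n,k}$ with at most $(1-3/k^2)n-1$ parents per node has $W\ge e^{n/(4k^4)}/k$.*

The weight in Theorem 4 must also be exponential in $k$, even to save a single degree. We use Theorem 7 of Ellis et al. (2024): there is an absolute constant $c<1$ such that, for all $n\ge\ell\ge1$, some subset of $\{0,1\}^n$ of density at most $c^\ell$ meets every $\ell$-dimensional subcube. They state this for the limit as $n\to\infty$, which suffices because the least such density is nondecreasing in $n$.

**Theorem 6** *Let $n\ge k\ge3$ and $\ell=\lceil k/2\rceil-1$. There is a function on $\{0,1\}^n$ with no $k$-XOR for which every score of degree less than $n$ has weight at least $\frac12c^{-\ell/2}$.*

**Proof:** Take the set just described, delete its points with $k$ dividing $|x|$, and call the result $Z$. Every $k$-dimensional subcube has a point with $k$ dividing $|x|$, and so has a point outside $Z$. Among its $k+1$ consecutive levels, there are $\ell+1$ consecutive levels not divisible by $k$. These contain an $\ell$-dimensional subcube, and hence a point of $Z$.

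Let $g=-1$ on $Z$ and $g=+1$ elsewhere. Then $f=\chi g$ contains no $k$-XOR. A score $P$ of degree less than $n$ satisfies $0=\mathbb E[P\chi]=\mathbb E[|P|g]$. Thus

$$1\le\mathbb E|P|=2\,\mathbb E[|P|1_Z]\le2\|P\|c^{\ell/2}.$$
□

Finally, high threshold degree guarantees a large XOR, with no assumption on weight. The second bound below uses the block sensitivity argument of Nisan and Szegedy (1994).

**Theorem 7** *If a function on $\{0,1\}^n$ has threshold degree $n-r$, where $r\ge1$, then it contains a $k$-XOR for every integer $k$ with*

$$2\le k\le\max\Big\{\sqrt{\frac n{4r}},\ \frac n{2r^2+1}\Big\}.$$

**Proof:** Suppose there is no $k$-XOR. Theorem 4 gives $r>n/(4k^2)$, so $k>\sqrt{n/(4r)}$.

By Lemma 2, some nonzero $q$ of degree at most $r$ agrees with $\chi f$. After scaling, and negating both $f$ and $q$ if necessary, there is a point $x$ with $q(x)=\max|q|=1$. Take $b=\lfloor n/k\rfloor$ disjoint sets of $k$ attributes. Each contains a block whose flipping takes $x$ to a point with $q\le0$.

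Flip these $b$ blocks independently with probability $t$, and let $u(t)$ be the expected value of $q$. Then $u$ is a polynomial of degree at most $r$, with $|u|\le1$ on $[0,1]$ and $u'(0)\le-b$. Markov's inequality for polynomials gives $|u'(0)|\le2r^2$. So $\lfloor n/k\rfloor\le2r^2$, and $k>n/(2r^2+1)$.
□

## 3. Conclusions

For fixed $m,k\ge2$, excluding a $k$-XOR guarantees a host with $n-\Omega(n)$ parents per node exactly when $m=2$ or $k=2$. In every other case, $n-1$ parents can still be forced. When ordinary and diagonal 2-XORs are excluded from all subfunctions, the largest threshold degree is exactly $n-\lceil n/m\rceil$. In binary domains, the saving available at subexponential weight is $\Theta(n/k^2)$, and the weight needed for the saving in Theorem 4 is $2^{\Theta(k)}$.

Two gaps remain. With unrestricted weight, we place the worst-case saving in binary domains only between $n/(4k^2)$ and $\lfloor n/k\rfloor$. Does $f_{n,k}$ have the largest threshold degree among functions with no $k$-XOR? For $m$-valued functions with no 2-XOR, we place the saving only between $n/(4m^3)$ and $\lceil n/m\rceil$. Is it of order $n/m$, as it is for monotone functions?
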